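# The Sup-norm Perturbation of Best Low Rank Tensor Approximations at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best low multilinear rank approximation of an incoherent tensor observed with independent, not necessarily Gaussian, noise of constant variance. Once its component along the true singular subspace is removed, each empirical singular subspace is delocalized at the optimal rate. Its rows are moreover distributed like those of a uniformly random subspace, down to polynomially small probabilities, and its sup-norm obeys a Gumbel law. Nothing is assumed about the signal strength, the eigengaps or the condition number, and the ranks may be overestimated. As a consequence, least squares attains the minimax entry-wise denoising rate, up to a logarithmic factor, without any spectral condition. The proof does not expand around the signal. It compares the global optimizer with that of a problem in which a few slices of the noise are Gaussian.

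## 1 Introduction

The higher order singular value decomposition (HOSVD) and the higher order orthogonal iteration (HOOI) both aim at one object, the best approximation of a tensor by a tensor of low multilinear ranks (De Lathauwer et al., 2000). Suppose that
$$Y=A+Z,\tag{1.1}$$
where $A$ has low ranks and $Z$ has independent centered entries of variance $\sigma^2$. This article is about the entries of the best approximation $\hat A$ of $Y$, and of its singular vectors.

In this introduction let $Y$ be $d\times d\times d$, and let $\underline\Lambda$ be the smallest nonzero singular value of the unfoldings of $A$. The singular subspaces can be estimated consistently when $\underline\Lambda\gg\sigma d^{1/2}$, and in polynomial time when $\underline\Lambda\gg\sigma d^{3/4}$ (Zhang and Xia, 2018).

Xia and Zhou (2019) obtained entry-wise bounds for Gaussian noise and eigengaps at least of order $\sigma d^{3/4}$. They found that the bias of an HOSVD singular vector is aligned with the true vector, and that the rest of the error is *delocalized*: their sup-norm bound is $\sqrt{\log d/d}$ times the Euclidean one. At the minimal eigengap, they deduced the entry-wise denoising rate $\sigma d^{-3/4}\log^{3/2}d$ for incoherent tensors.

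Later work removed the Gaussian assumption and the gaps between nonzero singular values. Cai et al. (2021) treat unfoldings. Agterberg and Zhang (2022) treat HOOI when $\underline\Lambda$ exceeds $\sigma d^{3/4}\sqrt{\log d}$ times the condition number. Entry-wise limit laws are given by Xia et al. (2022), Agterberg and Zhang (2024) and, for tensor completion, Ma and Xia (2024). All these results are perturbative. They use the true ranks, and a signal strong enough for the estimated subspaces to be close to the true ones.

That approach is unavailable if one component of $A$ has size $O(\sigma\sqrt d)$, or if a rank is overestimated. Part of $\hat A$ then fits the noise. The objective can have exponentially many critical points (Ben Arous et al., 2019), there is no resolvent, and the optimizer need not be stable when a slice is left out. For Gaussian noise one can use rotational symmetry, and the rank one optimizer is well understood (Jagannath et al., 2020). For other noise, Sawhney and Sellke (2024) proved that the optimal *value* of the rank one problem is universal to leading order. We know of no published sharp entry-wise bound for the optimizer in this regime.

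We show that the phenomenon found by Xia and Zhou needs no signal strength at all. For instance, let $A=\lambda\,u\otimes v\otimes w$ with incoherent unit vectors, and let $\hat u$ be the first factor of the best rank one approximation. However $\lambda>0$ depends on $d$,
$$\|\hat u-\langle\hat u,u\rangle u\|_\infty=(1+o_p(1))\sqrt{\frac{2\log d}{d}}\;\|\hat u-\langle\hat u,u\rangle u\|.\tag{1.2}$$
We prove the corresponding statement, together with its Gumbel fluctuations, for all bounded multilinear ranks and all orders $k\ge3$. For every incoherent $A$ whose ranks do not exceed the fitted ones, we obtain
$$\|\hat A-A\|_\infty=O_p\big(\sigma d^{-1}\log^{3/2}d\big).\tag{1.3}$$
These are tensor counterparts of eigenvector delocalization (Erdős et al., 2009; Benigni and Lopatto, 2022) and eigenvector universality (Knowles and Yin, 2013; Bourgade and Yau, 2017) for Wigner matrices.

Several ingredients have predecessors. Lindeberg replacement with a soft maximum appears in Chatterjee (2005) and Chernozhukov et al. (2013); see Sharma (2023) and Zou and Reeves (2026) for recent comparison results. We nest soft maxima along a chaining tree, with the recursion familiar from Guerra (2003). In the proof of Proposition 1, the separation of large coordinates and the rotation of linear terms follow Sawhney and Sellke (2024). Lemma 3(a) is in the spirit of anti-concentration bounds for Gaussian maxima (Chernozhukov et al., 2015), and a sharp form of Lemma 3(b) is due to Ota (2026).

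Section 2 fixes notation and assumptions. Section 3 states the main results and Section 4 gives two applications. The proofs are in Section 5, with three lemmas deferred to the Appendix.

## 2 Preliminaries on Tensors and Best Low Rank Approximation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\infty$ for its largest absolute entry. A matrix $X$ has column space $\operatorname{col}(X)$ and singular values $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. A subspace with orthogonal projector $P$ is *$\tau$-incoherent* if $\max_i\|Pe_i\|\le\tau$. We write $P^\perp=I-P$.

For $B\in\mathbb R^{d_1\times\cdots\times d_k}$, let $\mathcal M_n(B)$ be the unfolding with $d_n$ rows. Its rows are the mode-$n$ *slices*, its columns are the mode-$n$ *fibers*, and its column space is the mode-$n$ *space*. The dimensions of these spaces are the multilinear ranks of $B$.

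### 2.2 The Estimator and Its Error Subspaces

Let $\mathcal T$ be the closed set of tensors with multilinear ranks at most $(r_1,\dots,r_k)$. In model (1.1), let
$$\hat A\in\operatorname*{argmin}_{B\in\mathcal T}\|Y-B\|$$
be any measurable choice of minimizer. Let $U_n$ be an orthonormal basis of the mode-$n$ space of $A$, empty if $A=0$. Fix $k\ge3$, an integer $K\ge1$, a number $\gamma\in(0,1/2)$ and constants $K_p$. We assume the following throughout.

**(A1)** $d/K\le d_n\le d$, $\ 1\le r_n\le K$, and $r_n\le\prod_{l\ne n}r_l$ for every $n$.

**(A2)** The entries of $Z/\sigma$ are independent, with mean $0$, variance $1$, and $p$-th absolute moment at most $K_p$ for every $p$.

**(A3)** The multilinear ranks of $A$ are at most $K$, and $A$ is within distance $K\sigma\sqrt d$ of $\mathcal T$. Moreover, $\max_{n,i}\|U_n^\top e_i\|\le\mu/\sqrt d$ with $1\le\mu\le d^{1/2-\gamma}$.

The last condition in (A1) holds for the ranks of every tensor. The distance condition in (A3) is satisfied by every $A\in\mathcal T$, and also allows weak components to be left out of the fit.

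To remove the bias along the true subspace, define
$$R_n:=(I-U_nU_n^\top)\mathcal M_n(\hat A).$$
We call $\operatorname{col}(R_n)$ the *error subspace*, and denote its orthogonal projector by $\Pi_n$. It consists of the vectors $x-U_nU_n^\top x$ with $x$ in the mode-$n$ space of $\hat A$.

Constants $c>0$ depend only on $k,K,\gamma$. Constants $C$ may also depend on the other fixed parameters of a statement. We always take $d$ large enough in terms of all of these and $(K_p)$.

## 3 Main Results

### 3.1 Rotating a Few Slices at a Time

For Gaussian noise, the error subspace is uniformly distributed in $\operatorname{col}(U_n)^\perp$. Replacing all the noise by Gaussians controls the optimal value only up to $\sigma^2d^{1-c}$, whereas one coordinate contributes about $\sigma^2$. This gives only a weak form of delocalization.

We therefore replace only $m$ slices. Weak delocalization in two *other* modes makes the cost of this replacement about $\sigma^2md^{-c}$; this is where $k\ge3$ is used. Inside the block we gain an exact rotational symmetry, and a randomly chosen block is representative of the whole tensor. Halving $m$ repeatedly improves the delocalization. When $m$ is a small power of $d$, the cost is $o(\sigma^2)$ and the law of the optimizer can be compared.

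### 3.2 Perturbation of the Singular Subspaces

**Theorem 1.** *There is $c>0$ such that the following holds. Put*
$$\nu:=\sqrt{\frac{\log d}{d}}\ \text{ if }\mu\le d^c,\qquad \nu:=\frac{\mu^{1-c}}{\sqrt d}\ \text{ otherwise}.$$
*For every $D>0$, with probability at least $1-d^{-D}$, we have $\|\hat A-A\|\le C\sigma\sqrt d$ and, in every mode,*
$$\lambda_{r_n}(R_n)\ge c\sigma\sqrt d,\qquad \max_i\|\Pi_ne_i\|\le C\nu .$$

Thus the error subspace has dimension exactly $r_n$, and all its vectors satisfy $\|x\|_\infty\le C\nu\|x\|$. The next theorem identifies the joint law of its rows. For a set $\mathcal B$, let $\mathcal B^\varepsilon$ be its closed $\varepsilon$-neighborhood.

**Theorem 2.** *There is $c>0$ such that the following holds if $\mu\le d^c$. Fix $q\ge1$ and $D>0$, and put $\varepsilon=d^{-c}$. Let $H$ be any given $q\times q$ principal submatrix of $d_n\Pi_n$, and let $\Xi$ be a $q\times r_n$ standard Gaussian matrix. For every closed set $\mathcal B$ of $q\times q$ matrices,*
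$$\mathbb P(H\in\mathcal B)\le(1+\varepsilon)\,\mathbb P(\Xi\Xi^\top\in\mathcal B^\varepsilon)+d^{-D},$$
$$\mathbb P(\Xi\Xi^\top\in\mathcal B)\le(1+\varepsilon)\,\mathbb P(H\in\mathcal B^\varepsilon)+d^{-D}.$$

Up to a common rotation, the rows of an orthonormal basis of the error subspace are therefore asymptotically independent Gaussian vectors. The comparison is multiplicative, so it also determines the largest row.

**Corollary 1.** *Under the condition of Theorem 2, for every real $x$,*
$$\mathbb P\Big(d_n\max_i\|\Pi_ne_i\|^2\le2\log d_n+(r_n-2)\log\log d_n-2\log\Gamma(r_n/2)+2x\Big)\to e^{-e^{-x}} .$$

The case $r_n=1$ gives (1.2), and the corollary shows that the rate $\sqrt{\log d/d}$ in Theorem 1 is attained. The limit depends neither on $A$ nor on the noise distribution. In particular, it is the same below, at and above any recovery threshold.

### 3.3 Low Rank Tensor Denoising without Spectral Conditions

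**Theorem 3.** *For every $D>0$, with probability at least $1-d^{-D}$, all entries satisfy*
$$|(\hat A-A)(i_1,\dots,i_k)|\le C\sigma\sqrt d\,\prod_{n=1}^k\big(\|U_n^\top e_{i_n}\|+\nu\big).$$
*In particular, $\|\hat A-A\|_\infty\le C\sigma d^{-(k-1)/2}(\mu+\sqrt{\log d})^k$.*

**Remark 1.** For bounded $\mu$, this rate is minimax up to the logarithm. Take the constant tensor with entries $\sigma d^{-(k-1)/2}$, and change the sign of one slice. The two rank one tensors are at Euclidean distance at most $2\sigma$, so they cannot be distinguished consistently under Gaussian noise. For $\hat A$ itself the factor $\log^{k/2}d$ is needed: apply Theorem 1 and Corollary 1 with $A=0$ and all $r_n=1$.

**Remark 2.** Some condition on the variances is necessary. If $A=0$ and one slice has a sufficiently large constant multiple of the common variance, the best rank one approximation concentrates on that slice.

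Our results also have limits that those of Xia and Zhou (2019) do not. We need bounded ranks, comparable dimensions and some incoherence, and we treat coordinates rather than general linear forms. We make no claim that $\hat A$ is computable in polynomial time.

## 4 Applications

### 4.1 High Dimensional Clustering

Let the $i$-th mode-1 slice of $A$ be $\ell_iB_0$, with labels $\ell_i\in\{\pm1\}$ and a nonzero low rank mean $B_0$. Take $r_1=1$ and assume $\mu\le d^c$. The empirical singular vector is $\hat u=\cos\theta\cdot\ell/\sqrt{d_1}+\sin\theta\cdot v$, where $v$ is a unit vector of the error subspace.

Fix $\epsilon>0$. By Corollary 1, with probability tending to one,
$$|\tan\theta|\le\frac{1-\epsilon}{\sqrt{2\log d_1}}\quad\Longrightarrow\quad\operatorname{sign}(\hat u)=\pm\ell .$$
This holds even if $B_0$ is ill conditioned or its ranks are overestimated. A Euclidean argument needs $|\tan\theta|<d_1^{-1/2}$.

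### 4.2 Sub-tensor Localization

Let $A=\lambda\mathbf 1_{C_1}\otimes\cdots\otimes\mathbf 1_{C_k}$ with $\lambda>0$, $|C_n|=s$ and $d^{2\gamma}\le s\le d/\log^2d$. Fit rank one, and take $\mu=\sqrt{d/s}$. Write $u_n=\mathbf 1_{C_n}/\sqrt s$ and let $\hat u_n$ be its empirical counterpart.

On the event of Theorem 1, $\|\hat u_n-\langle\hat u_n,u_n\rangle u_n\|_\infty\le C\nu$. Hence the $s$ largest entries of $|\hat u_n|$ are exactly those in $C_n$ as soon as
$$|\langle\hat u_n,u_n\rangle|>2C\nu\sqrt s=o(1).$$
For these singular vectors, any non-vanishing correlation with the truth already gives exact support recovery. Since $\|\hat A-A\|\le C\sigma\sqrt d$, this happens whenever $\lambda s^{k/2}$ exceeds a large constant times $\sigma\sqrt d$.

## 5 Proofs

Assume $\sigma=1$. The symbol $d^{-\infty}$ denotes a quantity that is $O(d^{-D})$ for every $D$, uniformly over the objects under consideration. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\infty}$. Ranks and dimensions are called bounded if they are bounded in terms of $k$ and $K$. The letter $G$ denotes a standard Gaussian array, and
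$$w(\mathcal K):=\mathbb E\sup_{x\in\mathcal K}\langle G,x\rangle .$$

By (A2) there are $M=d^{o(1)}$ with $M\ge\log d$, and $\epsilon_0=d^{-\infty}$, such that $\mathbb E\zeta^2\mathbf 1(|\zeta|>M)\le\epsilon_0^2$ for every entry $\zeta$ of $Z$ or $G$. Conditioning on $|\zeta|\le M$ changes the first two moments by $O(\epsilon_0^2)$. Mixing in, with weight $\epsilon_0$, a suitable two-point law on $[-2,2]$ restores them. Hence each of $Z$ and $G$ coincides w.o.p. with an array of independent entries that have mean $0$ and variance $1$ and are bounded by $M$.

We may thus assume $\|Z\|_\infty\le M$. An array is called *standard* if it is of this bounded type or is standard Gaussian. We write $x\prec y$ for $x\le M^Cy$.

We use four classical facts (see Vershynin, 2018). Let $X$ be standard.

- By Talagrand's inequality or Gaussian concentration, a convex 1-Lipschitz $F$ satisfies $\mathbb P(|F(X)-\mathbb EF(X)|\ge Mt)\le Ce^{-ct^2}$.
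- By symmetrization and contraction, $\mathbb E\sup_{\mathcal K}\langle X,x\rangle\le CMw(\mathcal K)$.
- By Sudakov's inequality, $\mathcal K$ contains a Euclidean $\rho$-net of cardinality at most $\exp(Cw(\mathcal K)^2/\rho^2)$.
- By a net argument, w.o.p. all tensors $E$ of bounded ranks satisfy
$$|\langle G,E\rangle|\le C\sqrt d\,\|E\|,\qquad|\langle Z,E\rangle|\le CM\sqrt d\,\|E\|.\tag{5.1}$$

Let $\mathcal K\subset\mathbb R^N$ be compact, with $N\le d^k$, and let $f$ be bounded and upper semicontinuous on $\mathcal K$. For $\mathcal E\subset\mathcal K$ put
$$\Phi_{\mathcal E}(z):=\sup_{x\in\mathcal E}\{\langle z,x\rangle+f(x)\},\qquad\Phi:=\Phi_{\mathcal K}.$$
Let $\mathcal N(\mathcal K,u)$ be the least number of sup-norm balls of radius $u$ that cover $\mathcal K$. For $1\le W\le d^{k+1}$, we say that $\mathcal K$ is *$(W,a)$-flat* if
$$\sup_{\mathcal K}\|x\|^2\le W,\qquad w(\mathcal K)\le W,\qquad\log\mathcal N(\mathcal K,u)\le d^{-a}W/u\ \text{ for all }u\ge d^{-4k}.$$
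The next three lemmas are proved in the Appendix. All their bounds are uniform in $f$.

**Lemma 1.** *Fix $a\in(0,1]$. Let $\mathcal K$ be $(W,a)$-flat, let $\mathcal E,\mathcal F\subset\mathcal K$ be nonempty, and let $X,X'$ be standard.*

*(a) $|\mathbb E\Phi_{\mathcal E}(X)-\mathbb E\Phi_{\mathcal E}(X')|\le d^{-a/3}W$.*

*(b) Let $\delta=d^{-a/10}$. If $W\le1/\delta$, then for every real $y$,*
$$\mathbb P\big(\Phi_{\mathcal E}(X)-\Phi_{\mathcal F}(X)\ge y\big)\le(1+\delta)\,\mathbb P\big(\Phi_{\mathcal E}(X')-\Phi_{\mathcal F}(X')\ge y-\delta\big)+d^{-\infty}.$$

**Lemma 2.** *Let $\mathcal K$ be a set of order $k$ tensors of bounded ranks, with dimensions at most $d$.*

*(a) If all their fibers have norm at most $\phi$, and $\phi/u\le d^{6k}$, then*
$$\log\mathcal N(\mathcal K,u)\le C\min(\phi^2/u^2,d)\log d\le C\phi\sqrt d\,(\log d)/u.$$

*(b) If their mode-2 and mode-3 spaces are $\tau$-incoherent, with $\tau\le1$, and $w(\mathcal K)\le W\le d^{k+1}$, then $\log\mathcal N(\mathcal K,u)\le C\tau W(\log d)/u$ for all $u\ge d^{-4k}$.*

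**Lemma 3.** *Suppose that $\sup_{\mathcal K}\|x\|^2\le W$ and $w(\mathcal K)\le W$. For $\eta\ge0$, the function $\langle G,x\rangle+f(x)-\eta\|x\|^2/2$ almost surely has a unique maximizer $x_\eta$ on $\mathcal K$. Let $h>0$.*

*(a) For compact $\mathcal E\subset\mathcal K$ and $0<\eta\le1$,*
$$\mathbb P\big(\Phi_{\mathcal E}(G)\ge\Phi(G)-h\big)\le e^{3\eta W}\,\mathbb P\big(\operatorname{dist}(x_\eta,\mathcal E)\le\sqrt{2h/\eta}\big)+e^{-W/2}.$$

*(b) The set $\{x:\langle G,x\rangle+f(x)\ge\Phi(G)-h\}$ has expected diameter at most $C\sqrt{hW}$.*

*(c) Suppose that $\mathcal K$ consists of matrices of bounded rank with $m\le W$ rows. Let $P$ be an orthogonal projector of bounded rank. Suppose that $\mathcal K$ and $f$ are invariant under left multiplication by all orthogonal $O$ with $OP=P$.*

*Given its dimension and any event invariant under $G\mapsto OG$, the space $\operatorname{col}(P^\perp x_\eta)$ is uniformly distributed in the range of $P^\perp$. Moreover, $\mathcal E=\{x\in\mathcal K:\|e_i^\top P^\perp x\|\ge\rho\}$ satisfies*
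$$\mathbb P\big(\Phi_{\mathcal E}(G)\ge\Phi(G)-cm\rho^4/W^2\big)\le Ce^{-cm\rho^2/W}.$$

### 5.1 Weak Delocalization

Write $\hat E=\hat A-A$. The mode-$n$ spaces of $\hat A$ and $\hat E$ lie in $\operatorname{col}(U_n)\oplus\operatorname{col}(R_n)$.

**Proposition 1.** *There is $a\in(0,\gamma/3]$, depending only on $k$ and $\gamma$, such that w.o.p. $\|\hat E\|\le C\sqrt d$ and, in every mode, $\lambda_{r_n}(R_n)\ge c\sqrt d$ and $\operatorname{col}(U_n)\oplus\operatorname{col}(R_n)$ is $d^{-2a}$-incoherent.*

*Proof.* The tensor $\hat E$ maximizes $\langle Z,E\rangle-\|E\|^2/2$ over $\mathcal T-A$. This set contains an element of norm at most $K\sqrt d$. By (5.1), w.o.p. all maximizers, for $Z$ or for $G$, lie in
$$\mathcal D:=\{E\in\mathcal T-A:\|E\|\le M^2\sqrt d\}.$$
We take $\mathcal K=\mathcal D$, $f(E)=-\|E\|^2/2$ and $W=M^5d$. Put $a'=\min(\gamma/2,1/(10k))$ and $c_1=a'/24$. With $R_n(E)=(I-U_nU_n^\top)\mathcal M_n(E)$, define the following *bad* subsets of $\mathcal D$:
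$$\mathcal E_0=\{\|E\|\ge C_0\sqrt d\},\qquad\mathcal E_n=\{\lambda_{r_n}(R_n(E))\le c_0\sqrt d\},\qquad\mathcal E_{n,i}=\{\|e_i^\top R_n(E)\|\ge d^{1/2-c_1}\}.$$
It suffices to show that w.o.p. $\hat E$ avoids them. Indeed, $\|\Pi_ne_i\|\le\|e_i^\top R_n\|/\lambda_{r_n}(R_n)$, so we may then take $a=c_1/3$. Empty sets are ignored below.

**Step 1: Gaussian noise.** We show that, for suitable $C_0$ and $c_0$, every bad set satisfies
$$\Phi_{\mathcal E}(G)\le\Phi(G)-d^{1-5c_1}\quad\text{w.o.p.}\tag{5.2}$$
For $\mathcal E_{n,i}$ this is Lemma 3(c). For $\mathcal E_0$ with $C_0$ large, (5.1) gives even a gap of $d$.

Suppose that some $E\in\mathcal E_n$ is within $c_0d$ of the optimum, with $c_0<1$. Then $\|E\|\le C_0\sqrt d$. If $R_n(E)$ has rank $r_n$, project $B=A+E$ in mode $n$ away from the $r_n$-th left singular vector of $R_n(E)$. This moves $B$ by at most $c_0\sqrt d$. In either case we obtain $B=A+E\in\mathcal T$, within $Cc_0d$ of the optimum, with $\operatorname{rank}R_n(E)\le r_n-1$.

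Fix deterministic subspaces $\mathcal U_l\supset\operatorname{col}(U_l)$ of dimension $K$. The mode-$l$ spaces of $A$ and $B$ lie in an orthogonal sum $\mathcal S_l=\mathcal U_l\oplus\Delta_l$, where $\dim\Delta_l=r_l$ for $l\ne n$ and $\dim\Delta_n=r_n-1$. Choose $r_l$-dimensional spaces $\mathcal V_l\subset\mathcal S_l$ containing the mode spaces of $B$. By (A1), there is a matrix $Q_l$ with $r_l$ orthonormal columns in $\bigotimes_{j\ne l}\mathcal V_j$ whose span contains the rows of $\mathcal M_l(B)$.

For every $X$, the matrix $\mathcal M_l(B)+XQ_l^\top$ is the unfolding of an element of $\mathcal T$. Near optimality therefore gives $\|\mathcal M_l(G-E)Q_l\|\le\epsilon\sqrt d$, with $\epsilon=C\sqrt{c_0}$. Projecting away from $\mathcal S_l$, we get
$$\|P_{\mathcal S_l}^\perp\mathcal M_l(G)Q_l\|\le\epsilon\sqrt d,\qquad l=1,\dots,k.\tag{5.3}$$

We parametrize (5.3) by orthonormal bases of the $\Delta_l$, and by the boundedly many coordinates of the $Q_l$ in the resulting bases of $\bigotimes_{j\ne l}\mathcal S_j$. With $N_0=\sum_lr_ld_l$, these parameters have an $\epsilon$-net of size $(C/\epsilon)^{N_0-d_n+C}$. By (5.1), passing to the net only replaces $\epsilon$ by $C\epsilon$ in (5.3).

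For fixed parameters, the left sides of (5.3) are the norms of the projections of $G$ on mutually orthogonal subspaces, of total dimension $N_0-O(1)$. The probability that all of them are at most $C\epsilon\sqrt d$ is at most $(C\epsilon)^{N_0-C}$. The union bound is $C^d\epsilon^{d_n-C}$, which is exponentially small if $c_0$ is small. This proves (5.2).

**Step 2: a lower bound for $\Phi(Z)$.** Let $\mathcal F$ consist of the $E\in\mathcal D$ all of whose slices have norm at most $M^4d^{1/2-\gamma}$. By (A3) and the uniformity in Lemma 3(c), the Gaussian maximizer lies in $\mathcal F$ w.o.p. Hence $\mathbb E\Phi_{\mathcal F}(G)\ge\mathbb E\Phi(G)-d^{-\infty}$. By Lemma 2(a), $\mathcal F$ is $(W,a')$-flat. Lemma 1(a) and concentration give
$$\Phi(Z)\ge\mathbb E\Phi(G)-d^{1-a'/4}\quad\text{w.o.p.}\tag{5.4}$$

**Step 3: an upper bound on bad sets.** Each bad set $\mathcal E$ is invariant under orthogonal maps $O_1,\dots,O_k$ acting on the modes, provided that $O_l$ fixes pointwise a subspace $\mathcal L_l$ of bounded dimension. One can take the span of $U_l$, together with $e_i$ in mode $n$ for $\mathcal E_{n,i}$.

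Let $s=\lfloor d^{1/(4k)}\rfloor$. Given sets $J_l\subset[d_l]$ of size $s$, let $\mathcal E_J$ consist of the $E\in\mathcal E$ whose mode-$l$ slices outside $J_l$ have norm at most $M^2\sqrt{d/s}$, for every $l$. At most $d^{ks}$ such sets cover $\mathcal E$.

Fix $J$, and split the entries into $2^k$ blocks according to the set $\Lambda=\{l:i_l\notin J_l\}$. On a block with $|\Lambda|\ge2$, every fiber of $E\in\mathcal E_J$ lies in one of the small slices. By Lemma 2(a), the restrictions to this block form a $(W,a')$-flat set. We apply Lemma 1(a) to these blocks one at a time, conditioning on the other entries and absorbing them into $f$. This gives
$$\mathbb E\Phi_{\mathcal E_J}(Z)\le\mathbb E\Phi_{\mathcal E}(Z')+2^kd^{-a'/3}W,$$
where $Z'$ equals an independent $G$ on the blocks with $|\Lambda|\ge2$, and equals $Z$ elsewhere.

The block $\Lambda=\emptyset$ has expected norm at most $d^{1/8}$. The block $\Lambda=\{l\}$ of $Z$ unfolds to a $(d_l-s)\times p$ matrix $X$, with $p=s^{k-1}\le d^{1/4}$. Let $\mathcal L_l'$ be the restriction of $\mathcal L_l$ to the coordinates outside $J_l$, and let $\bar X$ be the projection of $X$ away from $\mathcal L_l'$. Second moment computations give
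$$\mathbb E\|X-\bar X\|^2\le Cp,\qquad\mathbb E\|\bar X^\top\bar X-(d_l-s)I\|\prec p\sqrt d .$$
The polar decomposition of $\bar X$ thus yields an orthonormal frame $V_l\perp\mathcal L_l'$ with $\mathbb E\|X-\sqrt{d_l-s}\,V_l\|\prec d^{1/4}$. The same block of $G$ yields a frame $V_l'$ in the same way.

Choose $O_l$, as a function of these two frames, that maps $V_l$ to $V_l'$ and fixes both $\mathcal L_l'$ and the coordinates in $J_l$. Then $O_l$ fixes $\mathcal L_l$, so applying $O_1,\dots,O_k$ to $Z'$ does not change $\Phi_{\mathcal E}(Z')$. The rotated blocks with $|\Lambda|\ge2$ are standard Gaussian, and are independent of the remaining blocks of $Z$ and $G$. Hence the rotated tensor is at expected distance $\prec d^{1/4}$ from a standard Gaussian tensor.

Since $\Phi_{\mathcal E}$ is $M^2\sqrt d$-Lipschitz, we obtain $\mathbb E\Phi_{\mathcal E}(Z')-\mathbb E\Phi_{\mathcal E}(G)\prec d^{3/4}$. Concentration and the union over $J$ cost a further $\prec\sqrt{ds}$. Therefore
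$$\Phi_{\mathcal E}(Z)\le\mathbb E\Phi_{\mathcal E}(G)+d^{1-a'/4}\quad\text{w.o.p.}\tag{5.5}$$
As $\Phi\ge\Phi_{\mathcal E}$ always, (5.2) gives $\mathbb E\Phi(G)-\mathbb E\Phi_{\mathcal E}(G)\ge d^{1-5c_1}/2$. Since $5c_1<a'/4$, (5.4) and (5.5) imply $\Phi_{\mathcal E}(Z)<\Phi(Z)$ w.o.p. ∎

### 5.2 Isolating a Block of Slices

Fix $a$ from Proposition 1. By symmetry it suffices to treat mode 1. We identify tensors with their mode-1 unfoldings and write $U=U_1$, $R=R_1$. For a matrix $X$, we write $X_j$ for its $j$-th row and $X_S$ for its rows in $S$. Put
$$t_j:=\|\hat E_j\|^2+|\langle Z_j,\hat E_j\rangle| .$$
Given $S\subset[d_1]$, let $P$ be the projector of $\mathbb R^S$ onto $\operatorname{col}(U_S)$.

**Lemma 4.** *Fix $\epsilon>0$. Let $S$ and $T\in[d^\epsilon,d^2]$ be deterministic. There is a pair $(\mathcal K,f)$, depending only on $Z_{S^c}$, with the following properties.*

*(i) The set $\mathcal K$ is empty or $(10T,a)$-flat, and its elements have the form $B_S-A_S$ with $B\in\mathcal T$. Both $\mathcal K$ and $f$ are invariant under all orthogonal $O$ with $OP=P$.*

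*(ii) W.o.p., if $\sum_{j\in S}t_j\le T$, then $\hat E_S$ lies in $\mathcal K$ and maximizes $\langle Z_S,x\rangle+f(x)$ there.*

*Proof.* Let $\mathcal D'$ consist of the $E\in\mathcal D$ such that $\|E_S\|^2\le T$ and the mode-2 and mode-3 spaces of $A+E$ are $d^{-2a}$-incoherent. This set is compact. An orthogonal $O$ on $\mathbb R^S$ with $OP=P$ fixes $A$ and preserves mode-2 and mode-3 spaces, so it preserves $\mathcal D'$.

If $\mathcal D'$ is empty, take $\mathcal K=\emptyset$; then (ii) follows from Proposition 1. Otherwise define, on $\{E_S:E\in\mathcal D'\}$,
$$f(x)=\max\big\{\langle Z_{S^c},E_{S^c}\rangle-\|E\|^2/2:\ E\in\mathcal D',\ E_S=x\big\},\qquad\mathcal K'=\{f\ge\max f-2T\}.$$
The function $f$ is bounded, upper semicontinuous and invariant. By Lemma 2(b) applied to $A_S+\mathcal K'$, the set $\mathcal K'$ is $(W,a)$-flat with $W=\max(10T,w(\mathcal K'))$. We put $\mathcal K=\mathcal K'$ if $w(\mathcal K')\le10T$, and $\mathcal K=\emptyset$ otherwise. This gives (i).

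Condition on $Z_{S^c}$, and let $x^*$ maximize $f$. By concentration and Lemma 1(a), w.o.p. $\langle Z_S,x^*\rangle\ge-T$ and
$$w(\mathcal K')>10T\quad\Longrightarrow\quad\sup_{\mathcal K'}\langle Z_S,x\rangle>3T.\tag{5.6}$$
Suppose in addition that the event of Proposition 1 occurs and that $\sum_St_j\le T$. Then $\hat E\in\mathcal D'$, so $\hat E_S$ maximizes $\langle Z_S,x\rangle+f(x)$. Comparison with $x^*$ shows that $\hat E_S\in\mathcal K'$. For every $x\in\mathcal K'$,
$$\langle Z_S,x\rangle\le\langle Z_S,\hat E_S\rangle+f(\hat E_S)-f(x)\le3T.$$
By (5.6), $\mathcal K=\mathcal K'$, which proves (ii). ∎

### 5.3 Improving the Delocalization

**Proposition 2.** *Let $c_2=a/20$. For every fixed $\epsilon\in(0,a]$, w.o.p. all $i$ satisfy*
$$t_i\le d^\epsilon\mu^2,\qquad\|R_i\|\le d^\epsilon\mu^{1-c_2/2}.$$

*Proof.* Deleting slices or changing their signs keeps the ranks bounded. So Proposition 1 and (5.1) give, w.o.p.,
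$$\sum_jt_j\le M^2d,\qquad\max_jt_j\le d^{1-a},\qquad\|R\|\le C\sqrt d,\qquad\max_j\|\hat E_j-R_j\|\le C\mu.\tag{5.7}$$
Fix $i$ and a number $m\in[d^\epsilon\mu^2,d^{1-a}]$. Put $\rho=m^{1/2-c_2}$ and $T=M^3m$. We claim that w.o.p., if $t_i\le m$, then
$$\|R_i\|\le\rho+C\mu^2/\sqrt m,\qquad|\langle Z_i,\hat E_i\rangle|\prec\mu\sqrt m+\rho\|\hat E_i\|.\tag{5.8}$$

**A fixed block.** Call $S\ni i$ *regular* if $m/2\le|S|\le2m$ and $U_S^\top U_S\succeq\frac m{2d_1}I$. In that case $\|Pe_i\|^2\le2\mu^2/m$. Fix a regular $S$, take $(\mathcal K,f)$ from Lemma 4, and condition on $Z_{S^c}$. Let
$$\mathcal E=\{x\in\mathcal K:\|e_i^\top P^\perp x\|\ge\rho\}.$$
If $\mathcal E$ is nonempty, Lemma 3(c) with $W=10T$ gives
$$\mathbb E\Phi(G)-\mathbb E\Phi_{\mathcal E}(G)\ge m^{1-5c_2}=m^{1-a/4}.$$
By Lemma 1(a), replacing $G$ by $Z_S$ costs $\prec m^{1-a/3}$. The fluctuations around the means are $\prec\sqrt m$. Since $m\ge d^\epsilon$, w.o.p. $\Phi_{\mathcal E}(Z_S)<\Phi(Z_S)$.

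Next, the set $\{e_i^\top Px:x\in\mathcal K\}$ has radius at most $\|Pe_i\|\sqrt{10T}$. By Jensen's inequality its width is at most $\|Pe_i\|w(\mathcal K)$. Hence w.o.p. $|\langle Z_i,e_i^\top Px\rangle|\prec\mu\sqrt m$ for all $x\in\mathcal K$. Together with Lemma 4(ii), these two facts show that w.o.p.
$$\sum_{j\in S}t_j\le T\quad\Longrightarrow\quad\|e_i^\top P^\perp\hat E_S\|\le\rho\ \text{ and }\ |\langle Z_i,e_i^\top P\hat E_S\rangle|\prec\mu\sqrt m.\tag{5.9}$$

**A random block.** Let $S_0$ contain each index with probability $m/d_1$, independently of the other indices and of $Z$. Put $S=S_0\cup\{i\}$. Fix $Z$ satisfying (5.7) and $t_i\le m$. Since $U^\top U=I$ and $U^\top R=0$,
$$\mathbb E\Big\|\frac{d_1}mU_{S_0}^\top U_{S_0}-I\Big\|^2\le\frac{C\mu^2}m,\qquad\mathbb E\|U_{S_0}^\top R_{S_0}\|^2\le\frac{C\mu^2m}d,\qquad\mathbb E\sum_{j\in S}t_j\le CM^2m.$$
Also $\|R_i\|\le C\sqrt m$. So, with probability at least $1/2$, the set $S$ is regular, $\sum_St_j\le T$, and $\|U_S^\top R_S\|\le C\mu\sqrt{m/d}$.

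For such an $S$, the conclusion of (5.9) implies (5.8). Indeed, let
$$y=e_i^\top P^\perp\hat E_S=e_i^\top P^\perp R_S=e_i^\top P^\perp\hat A_S .$$
Then $R_i=y+U_i(U_S^\top U_S)^{-1}U_S^\top R_S$, which gives the first bound. The vector $y$ lies in the row space of $\hat A$, so adding a multiple of it to the $i$-th row keeps $\hat A$ in $\mathcal T$. By optimality, $\langle Z_i,y\rangle=\langle\hat E_i,y\rangle$. Since $\hat E_i=y+e_i^\top P\hat E_S$, the second bound follows.

By Fubini's theorem, the probability that the claim fails is at most $d^{-\infty}$ plus twice the largest failure probability of (5.9) over regular sets. This proves the claim.

**Iteration.** By (5.7) and (5.8), $t_i\le m$ implies $\|\hat E_i\|\le\rho+C\mu$. It follows that $t_i\prec\mu\sqrt m+\rho^2$, and hence $t_i\le m/2$. Starting at $m=d^{1-a}$ and halving $O(\log d)$ times, we get $t_i\le d^\epsilon\mu^2$.

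Finally apply (5.8) with $m=d^\epsilon\mu^{2+c_2}$, which is at most $d^{1-a}$ because $a\le\gamma/3$. This gives the bound on $\|R_i\|$. ∎

### 5.4 Proof of Theorem 2

Let $\mathcal I$ be the index set of $H$. Put $\delta=d^{-a/10}$ and $m=\delta^{-1/20}$, and assume $\mu\le m^{1/40}$. Let $V$ be an orthonormal basis of $\operatorname{col}(R)$, and put $F=(U,V)$. By Propositions 1 and 2, w.o.p. all $j$ satisfy
$$t_j\le m^{1/16},\qquad d_1\|F_j\|^2\le Cm^{1/16}.$$

**Reduction to one block.** Let $S=S_0\cup\mathcal I$, with $S_0$ sampled as above. By Bernstein's inequality, w.o.p.
$$\Big|\frac{|S|}m-1\Big|+\Big\|\frac{d_1}mF_S^\top F_S-I\Big\|\le m^{-2/5}.\tag{5.10}$$
By Fubini's theorem there is a *deterministic* $S\supset\mathcal I$ for which (5.10) holds w.o.p. We fix it.

Let $\Psi(x)$ be $m$ times the $\mathcal I\times\mathcal I$ block of the projector onto $\operatorname{col}(P^\perp x)$. We have $P^\perp\hat E_S=\tilde V(V^\top R)$, where
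$$\tilde V=V_S-U_S(U_S^\top U_S)^{-1}U_S^\top V_S .$$
By (5.10), $\frac{d_1}m\tilde V^\top\tilde V=I+O(m^{-2/5})$ and $\|\tilde V_i-V_i\|\le Cm^{-2/5}\|U_i\|$. Consequently, w.o.p.,
$$\|\Psi(\hat E_S)-H\|\le m^{-1/3},\qquad\lambda_{r_1}(P^\perp\hat E_S)\ge c\sqrt m\ge1.\tag{5.11}$$

Take $(\mathcal K,f)$ from Lemma 4 with $T=m^2$, and restrict $\mathcal K$ to the $x$ with $\lambda_{r_1}(P^\perp x)\ge1$. This restriction is closed and invariant. W.o.p. $\hat E_S$ is still a maximizer on $\mathcal K$. The set $\mathcal K$ is $(W,a)$-flat with $W=10m^2\le1/\delta$. On $\mathcal K$ the matrix $P^\perp x$ has rank exactly $r_1$, so $\Psi$ is $2m$-Lipschitz. We condition on $Z_{S^c}$ and assume that $\mathcal K$ is nonempty.

**The Gaussian law.** Let $\Xi'$ be a standard Gaussian $|S|\times r_1$ matrix, let $\Xi$ consist of its rows in $\mathcal I$, and put $\Psi_*=\Psi(\Xi')$. By Lemma 3(c), for each $\eta\ge0$ the matrix $\Psi(x_\eta)$ has the law of $\Psi_*$ and is independent of every invariant event.

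W.o.p. $\Xi'^\top P^\perp\Xi'/m=I+O(m^{-2/5})$, and $\|e_i^\top P\Xi'\|\prec\mu/\sqrt m$ for $i\in\mathcal I$. Hence
$$\|\Psi_*-\Xi\Xi^\top\|\le m^{-1/3}\quad\text{w.o.p.}\tag{5.12}$$

**Upper bound.** For a closed set $\mathcal B$, let $\mathcal E=\{x\in\mathcal K:\Psi(x)\in\mathcal B\}$. Apply Lemma 1(b), and then Lemma 3(a) with $\eta=\sqrt\delta=m^{-10}$. Since $2m\sqrt{2\delta/\eta}\le1/m$,
$$\begin{aligned}\mathbb P\big(\Phi_{\mathcal E}(Z_S)\ge\Phi(Z_S)\big)&\le(1+\delta)\,\mathbb P\big(\Phi_{\mathcal E}(G)\ge\Phi(G)-\delta\big)+d^{-\infty}\\&\le(1+1/m)\,\mathbb P(\Psi_*\in\mathcal B^{1/m})+d^{-\infty}.\end{aligned}$$
This is trivial if $\mathcal E$ is empty. Removing the conditioning gives
$$\mathbb P\big(\Psi(\hat E_S)\in\mathcal B\big)\le(1+1/m)\,\mathbb P(\Psi_*\in\mathcal B^{1/m})+d^{-\infty}.\tag{5.13}$$

**Lower bound.** Condition again, and let $\mathcal F=\{x\in\mathcal K:\operatorname{dist}(x,\mathcal E)\ge\delta^{1/4}\}$. Consider the event that the set in Lemma 3(b), with $h=2\delta$, has diameter less than $\delta^{1/4}$. This event is invariant and has probability at least $1-Cm^{-4}$. If it occurs and $x_0\in\mathcal E$, then $\Phi_{\mathcal E}(G)-\Phi_{\mathcal F}(G)\ge2\delta$. By independence and Lemma 1(b),
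$$(1-Cm^{-4})\,\mathbb P(\Psi_*\in\mathcal B)\le(1+\delta)\,\mathbb P\big(\Phi_{\mathcal E}(Z_S)-\Phi_{\mathcal F}(Z_S)\ge\delta\big)+d^{-\infty}.$$
On the last event no maximizer lies in $\mathcal F$, so every maximizer $x$ has $\Psi(x)\in\mathcal B^{1/m}$. If $\mathcal F$ is empty this conclusion is automatic, and if $\mathcal E$ is empty then $\mathbb P(\Psi_*\in\mathcal B)=0$. Therefore
$$\mathbb P(\Psi_*\in\mathcal B)\le(1+1/m)\,\mathbb P\big(\Psi(\hat E_S)\in\mathcal B^{1/m}\big)+d^{-\infty}.\tag{5.14}$$

Combining (5.11)–(5.14) proves both inequalities with $\varepsilon=3m^{-1/3}$. The theorem follows for any $c\le\kappa:=a/8000$. ∎

### 5.5 Proofs of Theorem 1, Corollary 1 and Theorem 3

*Proof of Theorem 1.* The bounds on $\|\hat E\|$ and $\lambda_{r_n}(R_n)$ are in Proposition 1. If $\mu\le d^\kappa$, apply Theorem 2 with $q=1$ and $\mathcal B=[C\log d,\infty)$, and take a union bound over $i$. If $\mu>d^\kappa$, Proposition 2 with $\epsilon=\kappa c_2/4$ gives $\|R_i\|\le\mu^{1-c_2/4}$. Hence $\|\Pi_1e_i\|\le C\mu^{1-c_2/4}/\sqrt d$. The theorem follows for $c$ small enough. ∎

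*Proof of Corollary 1.* Let $y$ be the threshold in the statement. As $y\to\infty$,
$$\mathbb P(\chi^2_r>y)\sim(y/2)^{r/2-1}e^{-y/2}/\Gamma(r/2).$$
Thus $d_n\mathbb P(\chi^2_{r_n}>y+o(1))\to e^{-x}$. Apply Theorem 2 with $D=q+1$. Any $q$ given diagonal entries of $d_n\Pi_n$ all exceed $y$ with probability $(1+o(1))(e^{-x}/d_n)^q$, uniformly in the indices. So the $q$-th factorial moment of the number of exceedances tends to $e^{-qx}$ for every $q$. This number is therefore asymptotically Poisson with mean $e^{-x}$. ∎

*Proof of Theorem 3.* Let $P_n=U_nU_n^\top+\Pi_n$. The mode-$n$ space of $\hat E$ lies in the range of $P_n$. Hence
$$|\hat E(i_1,\dots,i_k)|=|\langle\hat E,P_1e_{i_1}\otimes\cdots\otimes P_ke_{i_k}\rangle|\le\|\hat E\|\prod_n\|P_ne_{i_n}\|,$$
and Theorem 1 applies. ∎

## Appendix A: Proof of Lemma 1

By the truncation at the start of Section 5, we may assume that both arrays are bounded by $M$, at a cost of $d^{-\infty}$. Translating $\mathcal K$, and $f$ with it, changes all the $\Phi_{\mathcal E}$ by the same centered linear form. So we may assume that $0\in\mathcal K$ and $\|x\|^2\le4W$ on $\mathcal K$.

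By flatness, one sup-norm ball of radius $2d^{-a}W$ covers $\mathcal K$. Its sup-norm diameter is therefore at most $b:=4d^{-a}W$. Put $L=d^{-a/2}$.

**Smoothing.** We construct a smooth convex $F$, with gradient in the convex hull of $\mathcal E$, such that
$$|F-\Phi_{\mathcal E}|\prec LW\ \text{ on }[-M,M]^N,\qquad|\partial_\alpha^3F|\le L\,\partial_\alpha^2F\ \text{ for every coordinate }\alpha.\tag{A.1}$$
Let $u_j=2^{-j}b$, and let $J=O(\log d)$ be the last index with $u_J\ge2d^{-4k}$. Flatness gives nested partitions $\mathcal P_0=\{\mathcal E\},\mathcal P_1,\dots,\mathcal P_J$. The cells of $\mathcal P_j$ have sup-norm diameter at most $u_j$, and each cell of $\mathcal P_{j-1}$ contains at most $\exp(2^{j-1})$ of them.

For $Q\in\mathcal P_J$, pick $x_Q\in Q$ and set $F_Q(z)=\langle z,x_Q\rangle+\sup_Qf$. For $P\in\mathcal P_{j-1}$, set
$$F_P=\frac1{\beta_j}\log\sum_{Q\in\mathcal P_j,\,Q\subset P}e^{\beta_jF_Q},\qquad\beta_j=\frac L{3Ju_{j-1}}.$$
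Let $F=F_{\mathcal E}$. On the cube,
$$|F-\Phi_{\mathcal E}|\le NMu_J+\sum_j2^{j-1}/\beta_j\le4Md^{-3k}+12J^2LW.$$

By induction, $F_P$ is convex and its gradient lies in the convex hull of $P$. Let primes denote $\partial_\alpha$, and let $\mathrm{Av}$ be the average over $Q$ with weights proportional to $e^{\beta_jF_Q}$. Then $F_P'=\mathrm{Av}F_Q'$. Putting $v_Q=F_Q'-F_P'$, we have
$$F_P''=\mathrm{Av}\big(F_Q''+\beta_jv_Q^2\big),\qquad F_P'''=\mathrm{Av}\big(F_Q'''+3\beta_jv_QF_Q''+\beta_j^2v_Q^3\big).$$
Since $|v_Q|\le u_{j-1}$, the bounds $|F_Q'''|\le\ell F_Q''$ imply $|F_P'''|\le(\ell+L/J)F_P''$. This proves (A.1).

**Interpolation.** Let $F_1$ be the smoothing for $\mathcal E$, and let $F_2$ be either the smoothing for $\mathcal F$ or zero. Let $0<\omega\le L/b$, and let $\psi>0$ satisfy $|\psi^{(j)}|\le\omega^j\psi$ for $j\le3$. Define
$$g=\psi(F_1-F_2),\qquad\theta_\alpha=\sum_{l=1,2}\big(\partial_\alpha^2F_l+\omega(\partial_\alpha F_l)^2\big),\qquad\varphi_\alpha=g\,\partial_\alpha(F_1+F_2).$$
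Using $|\partial_\alpha F_l|\le b$ and (A.1), direct differentiation gives
$$|\partial_\alpha g|\le2Lg,\qquad|\partial_\alpha\theta_\alpha|\le3L\theta_\alpha,\qquad|\partial_\alpha^3g|\le11L\omega\,g\theta_\alpha,$$
$$|\partial_\alpha^2\varphi_\alpha|\le9L\,g\theta_\alpha,\qquad\partial_\alpha\varphi_\alpha\ge g\theta_\alpha-2\omega g\sum_l(\partial_\alpha F_l)^2 .$$
As $LM\to0$, the product $g\theta_\alpha$ varies by at most a factor $2$ when the $\alpha$-th coordinate ranges over $[-M,M]$.

Let $X_t$ take each coordinate independently from $X$ with probability $t$, and from $X'$ otherwise. Expand in the $\alpha$-th coordinate around zero. The first two moments are $0$ and $1$, and the third absolute moment is at most $M$. With all functions evaluated at $X_t$, we get
$$\Big|\frac d{dt}\mathbb Eg\Big|\le CML\omega\sum_\alpha\mathbb Eg\theta_\alpha,\qquad\big|\mathbb E[X_{t,\alpha}\varphi_\alpha]-\mathbb E\partial_\alpha\varphi_\alpha\big|\le CML\,\mathbb Eg\theta_\alpha .$$
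Let $S_t=\sup_{\mathcal K}\langle X_t,x\rangle\ge0$. Sum the second inequality over $\alpha$, and use the lower bound on $\partial_\alpha\varphi_\alpha$. Since the gradients lie in the convex hull of $\mathcal K$,
$$(1-CML)\sum_\alpha\mathbb Eg\theta_\alpha\le\mathbb E\big[g\,(2S_t+16\omega W)\big].$$
Consequently,
$$\Big|\frac d{dt}\mathbb Eg\Big|\le CML\omega\,\mathbb E\big[g\,(S_t+\omega W)\big].\tag{A.2}$$

**Part (a).** Take $F_2=0$ and $\psi(s)=e^{\omega s}$. Integrate (A.2), divide by $\omega$, and let $\omega\to0$. Since $\mathbb ES_t\le CMW$, we obtain $|\mathbb EF_1(X)-\mathbb EF_1(X')|\prec LW$. Now use (A.1).

**Part (b).** Here $L=\delta^5$ and $b\le4\delta^9$. Take $\omega=(\log d)^2/\delta$ and
$$\psi(s)=\big(1+e^{-\omega(s-y+\delta/2)}\big)^{-1}.$$
The variable $S_t$ is polynomially bounded, and $S_t\prec W$ w.o.p. As $g\le1$, the right side of (A.2) is at most $M^C\delta^2\,\mathbb Eg+d^{-\infty}$. Gronwall's inequality gives
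$$\mathbb Eg(X)\le(1+\delta)\,\mathbb Eg(X')+d^{-\infty}.$$
The smoothing error in (A.1) is $\prec\delta^4$. Hence $g\ge1-d^{-\infty}$ where $\Phi_{\mathcal E}-\Phi_{\mathcal F}\ge y$, and $g\le d^{-\infty}$ where $\Phi_{\mathcal E}-\Phi_{\mathcal F}<y-\delta$. This proves (b). ∎

## Appendix B: Proof of Lemma 2

(a) If $u\ge\phi$, one ball suffices. Otherwise let $s=\min(\lceil C\phi^2/u^2\rceil,d)$. Given a tensor in $\mathcal K$, let $P_n$ project onto its mode-$n$ space. In each mode, keep the $s$ indices with the largest $\|P_ne_i\|$, or all indices if there are at most $s$.

A discarded index has $\|P_ne_i\|^2\le\operatorname{rank}(P_n)/s$. An entry with that index is the $i$-th coordinate of a mode-$n$ fiber, so its absolute value is at most $\|P_ne_i\|\phi\le u/2$.

There are at most $d^{ks}$ choices of the kept indices. The kept sub-tensor has bounded ranks, so it is described by a core and orthonormal factors with $O(s)$ entries in total. Rounding these to polynomial precision gives accuracy $u/2$ with at most $\exp(Cs\log d)$ choices. This proves the first inequality. The second bounds a minimum by a geometric mean.

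(b) Put $\rho^2=Wu/\tau$. By Sudakov's inequality, $\mathcal K$ has a Euclidean $\rho$-net of size $\exp(C\tau W/u)$. Fix a net point $B'$. It suffices to cover the differences $E=B-B'$, with $B\in\mathcal K$ and $\|E\|\le\rho$, by $\exp(C\tau^2\rho^2u^{-2}\log d)$ balls of radius $u$.

Let $P_n=V_nV_n^\top$ project onto the mode-$n$ space of $B'$, and let $\times_n$ denote multiplication in mode $n$. Write
$$E=E\times_3P_3+E\times_2P_2\times_3P_3^\perp+E\times_2P_2^\perp\times_3P_3^\perp .$$
We cover each term at radius $u/3$.

The first term is $E'\times_3V_3$, where $E'=E\times_3V_3^\top$ has bounded ranks and norm at most $\rho$. Multiplication by the fixed matrix $V_3$ is $C\tau$-Lipschitz for the sup-norm. So it suffices to apply (a) to $E'$, with $\phi=\rho$ and radius $u/(3C\tau)$. The second term is treated in the same way, with $V_2$.

For the third term, note that $E\times_3P_3^\perp=B\times_3P_3^\perp$. This tensor has norm at most $\rho$, and its mode-2 space lies in that of $B$. Its mode-2 slices, and those of its image under $P_2$, therefore have norm at most $\tau\rho$. Hence the mode-2 slices of the third term have norm at most $2\tau\rho$. By symmetry, so do its mode-3 slices. Every fiber lies in a mode-2 or a mode-3 slice, so (a) applies with $\phi=2\tau\rho$. ∎

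## Appendix C: Proof of Lemma 3

Each optimal value is a convex function of $G$, and is thus differentiable almost everywhere. At a point of differentiability, the maximizer is unique and equals the gradient.

(a) Let $\Omega$ be the set of points $g$ at which $y(g)=\nabla\Phi_{\mathcal E}(g)$ exists, $\Phi_{\mathcal E}(g)\ge\Phi(g)-h$, and $\sup_{\mathcal K}\langle g,x\rangle\le2W$. By Gaussian concentration, the last condition fails with probability at most $e^{-W/2}$.

The gradient of a convex function is monotone. So the map $g\mapsto g'=g+\eta y(g)$ does not decrease distances on $\Omega$, and therefore does not decrease the Lebesgue measure of any Borel subset. It lowers the Gaussian density by a factor of at most $e^{2\eta W+\eta^2W/2}\le e^{3\eta W}$. Thus the image $\Omega'$ satisfies
$$\mathbb P(G\in\Omega)\le e^{3\eta W}\,\mathbb P(G\in\Omega').$$

For $g\in\Omega$ and $y=y(g)\in\mathcal E$,
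$$\langle g',x\rangle+f(x)-\frac\eta2\|x\|^2=\langle g,x\rangle+f(x)-\frac\eta2\|x-y\|^2+\frac\eta2\|y\|^2 .$$
Comparing a maximizer $x$ of the left side with $y$ gives $\eta\|x-y\|^2/2\le\Phi(g)-\Phi_{\mathcal E}(g)\le h$. This proves (a).

(b) Let $\Delta$ be the diameter, let $G'$ be an independent copy of $G$, and let $t>0$. Using two nearly farthest points of the set, we obtain
$$\mathbb E\Phi(G)-h+\frac{t\,\mathbb E\Delta}{\sqrt{2\pi}}\le\mathbb E\Phi(G+tG')=\mathbb E\Phi\big(\sqrt{1+t^2}\,G\big)\le\mathbb E\Phi(G)+\frac{t^2W}2 .$$
Take $t=\sqrt{h/W}$.

(c) Uniqueness gives $x_\eta(OG)=Ox_\eta(G)$ almost surely, and $OG$ has the law of $G$. This proves the first assertion.

For the second, we may assume $\rho^2\le W$, since otherwise $\mathcal E$ is empty. If $\operatorname{dist}(x_\eta,\mathcal E)\le\rho/2$, then the projection of $e_i$ on $\operatorname{col}(P^\perp x_\eta)$ has squared length at least $\rho^2/(4W)$. For a uniformly random subspace of bounded dimension, this has probability at most $Ce^{-c'm\rho^2/W}$, with a constant $c'\in(0,1]$.

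Apply (a) with $\eta=c'm\rho^2/(6W^2)\le1$ and $h=\eta\rho^2/8$. The resulting bound is $Ce^{-c'm\rho^2/(2W)}+e^{-W/2}$. The second term is absorbed by the first because $m\rho^2/W\le W$. ∎
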